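# Federated Learning with Near-Optimal Gradient Complexity: Variance Reduction across Samples, Devices and Moreau Envelopes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The training loss in Federated Learning (FL) is an average on two levels: over $N$ devices, and over $m$ samples on each device. We determine, up to logarithmic factors, how many sample gradients are needed to bring its squared gradient norm below a small $\epsilon$. The sample losses are $L$-smooth, the device losses are $\lambda$-weakly convex and $B$-dissimilar, and the initial gap is $\Delta$. With $K=\min\{N,B^2\}$, the answer is $\Phi\Delta/\epsilon$, where

$$\Phi=\min\Big\{\sqrt{mK}\,L,\;\;(mK)^{3/4}\sqrt{L\lambda},\;\;m\sqrt{KL\lambda},\;\;\max\big\{m^{3/4}\sqrt{KL\lambda},\;m\sqrt K B\lambda\big\}\Big\}.\tag{1}$$

We give an algorithm that attains this bound with $O(L\Delta/\epsilon)$ communication rounds, plus a start-up term. It improves the guarantee for FedProxVR under a weaker assumption. It can also beat the optimal rates for general finite sums by a polynomial factor, even when $K=N$. The matching lower bound holds for all randomized algorithms.

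## KEYWORDS

Federated Learning, Variance Reduction, Moreau Envelope, Oracle Complexity

## 1 INTRODUCTION

In FL, a server trains one model on data that remain on user devices. These devices have little energy to spare, so the number of gradients they compute matters, as does the number of communication rounds. The two levels of the training loss have different structure. A sample loss is only known to be smooth. A device loss may also be close to convex and similar to the other device losses.

Dinh et al. [7] analyzed FedProxVR in this setting. They assume $\|\nabla F_n-\nabla\bar F\|\le\sigma_n\|\nabla\bar F\|$ for the device losses $F_n$ and their average $\bar F$, and write $\bar\sigma^2$ for the mean of $\sigma_n^2$. Their Theorem 1 guarantees accuracy $\epsilon$ after $\Delta/(\Theta\epsilon)$ global iterations, and its condition $\Theta>0$ forces $1/\Theta>2L(1+\bar\sigma^2)$. Each iteration reads all $D=Nm$ samples. The guarantee therefore costs at least $D(1+\bar\sigma^2)L\Delta/\epsilon$ gradients.

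General finite-sum methods already do better. They give

$$\tilde O\Big(\min\big\{\sqrt D\,L,\;D^{3/4}\sqrt{L\lambda},\;m(N\lambda+\sqrt{NL\lambda})\big\}\,\Delta/\epsilon\Big).\tag{2}$$

Each of these methods uses only one level: it either pools all samples or treats a device as indivisible. We ask what can be gained by using both levels. Our contributions are as follows.

- We propose FedEnvVR, which uses $\tilde O(\Phi\Delta/\epsilon)$ gradients for small $\epsilon$. It covers the setting of [7] with $B^2=1+\bar\sigma^2$, and it removes this factor from the leading term of the round complexity.
- We show that for $\lambda\le L/(B^2\sqrt m)$ the cost is $\tilde O(K^{1/2}m^{3/4}\sqrt{L\lambda}\,\Delta/\epsilon)$. Devices and samples enter with different exponents, and the gain over the $D^{3/4}$ rate is at least $N^{1/4}$.
- We prove that every term of (1) is necessary, for all $N,m,B,L,\lambda$. The hard instances satisfy the sample-level and device-level assumptions simultaneously, on the whole space.

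Sections 2 and 3 give the related works and the system model. Section 4 contains the algorithm and the results. All proofs are in the Appendix.

## 2 RELATED WORKS

The first term of (2) is attained by SPIDER [9] and PAGE [14], both built on SARAH [17]. The second comes from proximal regularization and accelerated variance reduction [1, 2, 4]. The third is RapGrad [11] with devices as components. Zhou and Gu [25] proved the first two optimal for linear-span methods under average smoothness. Peng et al. [20] recently proved the first optimal under individual smoothness, for randomized algorithms. These lower bounds place no condition on groups of samples, so they do not settle the two-level problem.

In FL, $B$-dissimilarity was introduced with FedProx [13] and is also used in [10]. It is the strong growth condition at the device level, under which SGD costs $O(mB^2L\Delta/\epsilon)$ [22]. Tyurin et al. [21] analyze PAGE with both device and data sampling. The first term of (1) is what one expects from PAGE when its full gradient is subsampled.

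Averages of Moreau envelopes appear in [8, 19]. The closest algorithmic precedent is by Novoselov et al. [18], who accelerate over envelopes computed locally by SVRG. They assume convex samples with a common minimizer and bound the objective gap. Here neither samples nor devices are convex.

We reuse several known tools:

- geometric epoch lengths [12, 14];
- the use of cocoercivity, with the squared norm of the estimator in the potential, due to Condat and Richtárik [6];
- accelerated proximal extragradient steps [15], inside an outer proximal loop [4];
- randomized debiasing of proximal points [3];
- chain functions [5, 24] and random rotations [5, 23].

## 3 SYSTEM MODEL

Device $n$ holds a set $\mathcal D_n$ of $D_n\le m$ samples. Let $D=\sum_nD_n$ and $p_n=D_n/D$, and define

$$F_n(w)=\frac1{D_n}\sum_{i\in\mathcal D_n}f_i(w),\qquad \bar F(w)=\sum_{n=1}^Np_nF_n(w),\qquad w\in\mathbb R^d.$$

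A function $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. It is $\lambda$-weakly convex if $f+\frac\lambda2\|\cdot\|^2$ is convex.

**Assumption 1.** *Each $f_i$ is $L$-smooth, and each $F_n$ is $\lambda$-weakly convex, with $0<\lambda\le L$. The initial point satisfies $\bar F(w_0)-\inf\bar F\le\Delta$. For some $B\in[1,\infty]$,*

$$\sum_np_n\|\nabla F_n(w)\|^2\le B^2\|\nabla\bar F(w)\|^2\quad\text{for all }w.\tag{3}$$

The value $B=\infty$ means that (3) is not imposed. By the variance decomposition, the condition of [7] implies (3) with $B^2=1+\bar\sigma^2$.

A *query* returns the value and gradient of one $f_i$ at one point. In a *round*, the server exchanges $O(1)$ vectors with each device it selects. An output $\hat w$ is *$\epsilon$-accurate* if $\mathbb E\|\nabla\bar F(\hat w)\|^2\le\epsilon$. The criterion of [7] is this one, applied to a uniformly random iterate.

Put $K=\min\{N,B^2\}$, $\Lambda=\log_2(2mKL/\lambda)$, and

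$$\mu_1=\frac L{\sqrt{mK}},\qquad\mu_2=\max\Big\{\frac LK,\sqrt{\frac{L\lambda}K}\Big\},\qquad\mu_3=\frac1K\max\Big\{\lambda B^2,\frac L{\sqrt m}\Big\}.$$

Let $\mu_*=\min\{\mu_1,\mu_2,\mu_3\}$. Since $\mu_3\ge\lambda$, substituting each $\mu_j$ shows that

$$\Phi=mK\min\{\mu_*,\sqrt{\lambda\mu_*}\}.\tag{4}$$

## 4 ALGORITHM DESIGN AND ANALYSIS

### 4.1 Algorithm Design

**Surrogates.** FedEnvVR works on a *surrogate* $H=\mathbb E_jH_j$, a finite weighted average with an epoch length $\tau\ge1$. Each component $H_j$ is $\ell$-smooth and $\kappa$-weakly convex, with $\kappa\le\ell$, and $H$ is $2\lambda$-weakly convex.

A surrogate comes with an *anchor* estimator $\hat\nabla H(x)$ and component estimators $\hat\nabla H_j(x)$. They use fresh randomness, are unbiased (the latter for each $j$), and satisfy

$$\mathbb E\|\hat\nabla H(x)-\nabla H(x)\|^2\le\theta\|\nabla H(x)\|^2,\qquad \mathbb E_j\mathbb E\|\hat\nabla H_j(x)-\nabla H_j(x)\|^2\le\frac\theta\tau\|\nabla H(x)\|^2.\tag{5}$$

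We take $\theta=10^{-5}$ and write $\mu=\ell/\tau$. For finite $B$, let $\rho=8K\mu_3$ and define the Moreau envelopes

$$M_n(x)=\min_w\Big\{F_n(w)+\frac\rho2\|w-x\|^2\Big\},\qquad M=\sum_np_nM_n.$$

We use three surrogates. Their estimators are built in Appendix D.1.

| Surrogate | $H$ | Components | $\ell$ | $\kappa$ | $\tau$ | $\mu$ |
|---|---|---|---|---|---|---|
| 1: sample | $\bar F$ | $f_i$, uniform | $L$ | $L$ | $256\sqrt{mK}$ | $\mu_1/256$ |
| 2: device | $\bar F$ | $F_n$, weights $p_n$ | $L$ | $\lambda$ | $256L/\mu_2$ | $\mu_2/256$ |
| 3: envelope | $M$ | $M_n$, weights $p_n$ | $\rho$ | $2\lambda$ | $256K$ | $\mu_3/32$ |

**Inner loop.** The inner loop is minibatch SARAH on $G=H+\frac\nu2\|\cdot-c\|^2$. Additive constants in $G$ are ignored.

**Algorithm 1: Epoch$(G,x_0)$**

1. Set $b=\lceil32+4\tau\kappa/\ell\rceil$ and $v_0=\hat\nabla H(x_0)+\nu(x_0-c)$.
2. For $t=0,1,\dots$: with probability $1/(\tau+1)$, return $x_t$. Otherwise set $x_{t+1}=x_t-v_t/(4\ell)$, draw $b$ independent indices $j$, and set
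$$v_{t+1}=v_t+\nu(x_{t+1}-x_t)+\frac1b\sum_j\big(\hat\nabla H_j(x_{t+1})-\hat\nabla H_j(x_t)\big).$$

We write $\mathrm{Prox}(G)$ for the result of $\lceil\log_4(4\tau^2/\theta)\rceil$ consecutive epochs started at $c$.

**Outer loop.** The outer loop uses momentum only when $\mu$ is much larger than $\lambda$.

**Algorithm 2: FedEnvVR**

1. Select a surrogate $j$ with $\mu_j=\mu_*$. If $j=3$ and $\rho>L$, use surrogate 2 instead. Put $\epsilon'=\epsilon/48$.
2. *If $\mu\le\Lambda^4\lambda$:* starting from $w_0$, run consecutive epochs on $H$ with lengths $\tau_k=\min\{2^k,\tau\}$, $k=0,1,\dots$. Stop after $S=\lceil23\mu\Delta/\epsilon'\rceil$ epochs of length $\tau$. Let $\hat x$ be the output of a uniformly random one of these $S$ epochs.
3. *Otherwise:* set $\gamma=128\mu$, $a=\sqrt{\lambda/(2\gamma)}$, $J=\lceil a^{-1}\ln(4/a)\rceil$ and $\bar x=w_0$. Run $S=\lceil352\lambda\Delta/\epsilon'\rceil$ stages. A stage sets $P=H+2\lambda\|\cdot-\bar x\|^2$ and $x_0=z_0=\bar x$. For $j=1,\dots,J$ it computes
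$$y_j=\frac{x_{j-1}+az_{j-1}}{1+a},\qquad x_j=\mathrm{Prox}\Big(P+\frac\gamma2\|\cdot-y_j\|^2\Big),$$
$$z_j=(1-a)z_{j-1}+ax_j-\frac a{2\lambda}\big(\hat\nabla H(x_j)+4\lambda(x_j-\bar x)\big),$$
and it ends by setting $\bar x=x_J$. Let $\hat x=x_j$ from a uniformly random stage, with $j$ drawn with probability proportional to $(1-a)^{J-j}$.
4. For surrogates 1 and 2, return $\hat x$. For surrogate 3, return $\mathrm{Prox}(\bar F+\frac\rho{2B^2}\|\cdot-\hat x\|^2)$, computed with surrogate 2 and epoch length $128LB^2/\rho$.

### 4.2 FedEnvVR's Convergence Analysis

We first describe the progress of the inner loop.

**Lemma 1.** *Let (5) hold with some $\theta\in[0,10^{-5}]$. Suppose that either $\nu=0$ and $H$ is bounded below, or $4\lambda\le\nu\le\ell$. Put $s=0$ in the first case and $s=\|\nabla H(\arg\min G)\|$ in the second. Let $G^*=\inf G$.*

*a) The output $x^+$ of one epoch satisfies*
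$$\mathbb E\big[16\mu(G(x^+)-G^*)+\|\nabla G(x^+)\|^2\big]\le16\mu(G(x_0)-G^*)+\tfrac18\|\nabla G(x_0)\|^2+32\theta s^2.$$

*b) If also $\nu\ge128\mu$, the output $x^k$ of $k$ epochs started at $c$ satisfies*
$$\mathbb E\|\nabla G(x^k)\|^2\le\big(4^{1-k}\ell^2/\nu^2+43\theta\big)s^2.$$
*For $\theta=10^{-5}$, the point $x=\mathrm{Prox}(G)$ satisfies*
$$\mathbb E\|\nabla G(x)\|^2\le\min\big\{44\theta s^2,\;176\theta\,\mathbb E\|\nabla H(x)\|^2\big\}.$$

The next lemma shows that $M$ can stand in for $\bar F$.

**Lemma 2.** *Let $\rho\ge8\lambda B^2$. For any $x$, let $y$ minimize $\bar F+\frac\rho{2B^2}\|\cdot-x\|^2$. Then*
$$\bar F(y)\le M(x)\le\bar F(x),\qquad\|\nabla\bar F(y)\|\le4\|\nabla M(x)\|,\qquad\sum_np_n\|\nabla M_n(x)\|^2\le4B^2\|\nabla M(x)\|^2.$$

**Theorem 1.** *Under Assumption 1, the output of FedEnvVR is $\epsilon$-accurate. In expectation, the algorithm uses*
$$O\Big(\Lambda^3\Big[\frac{\Phi\Delta}\epsilon+m\Big(K+\frac L\lambda\Big)\Big]\Big)\ \text{queries}\qquad\text{and}\qquad O\Big(\frac{L\Delta}\epsilon+m+K+\frac{\Lambda L}\lambda\Big)\ \text{rounds}.$$

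**Remark 1.** Take $D_n=m$ for all $n$.

(1) We always have $\Phi\le\sqrt{mK}L$, whereas the coefficient from [7] is at least $NmB^2L$. Also, $\Phi$ never exceeds the coefficient in (2), and it does not depend on $N$ once $N\ge B^2$. The logarithm $\Lambda$ does not depend on $\epsilon$.

(2) The gain is not only from sampling fewer devices. Let $N=m=B^2$ and $\lambda\le Lm^{-3/2}$, so that $K=N$. Then the coefficient in (2) is $D^{3/4}\sqrt{L\lambda}$, while $\Phi=D^{5/8}\sqrt{L\lambda}$.

(3) The source of this gain is that, for $\rho\ge L/\sqrt m$, a device can estimate $\nabla M_n$ at nearly the cost of $\nabla F_n$. The server then sees weakly convex components whose smoothness is $\rho$ instead of $L$.

### 4.3 Optimality of FedEnvVR

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $N,m\ge1$, $B\in[1,\infty]$, $0<\lambda\le L$, and*
$$\Phi\Delta/\epsilon\ge C_0\,m(K+L/\lambda).\tag{6}$$
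*For a sufficiently large dimension $d$, consider the instances of Assumption 1 with all $D_n=m$. Any randomized algorithm that is $\epsilon$-accurate on all of them makes at least $c_0\Phi\Delta/\epsilon$ queries in expectation on one of them.*

**Corollary 1.** *Under (6), the dimension-free minimax number of queries lies between $\Omega(\Phi\Delta/\epsilon)$ and $O(\Lambda^3\Phi\Delta/\epsilon)$.*

**Remark 2.**

(1) If $B=\infty$ and $N\le m$, then $\Phi=\min\{\sqrt DL,\,D^{3/4}\sqrt{L\lambda}\}$. Weak convexity of every device then gives nothing beyond the pooled rates. The gain in Remark 1(2) thus needs the dissimilarity bound.

(2) Optimality is proved for the class defined by (3), which contains the class of [7]. It also holds for their class when $\bar\sigma=O(1)$, by taking $B=1$ in Theorem 2. For large $\bar\sigma$, we do not know whether their per-device condition allows a further gain.

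## 5 CONCLUSIONS

We determined the gradient complexity of smooth FL with weakly convex, dissimilar devices, up to logarithms and for small $\epsilon$. The best of three surrogates is always near-optimal. The results are theoretical: the constants are not tuned, the algorithm needs the problem parameters, and the lower bound uses a very large dimension. It remains open to remove the logarithms and to find the fewest rounds compatible with the optimal number of gradients.

## A REVIEW OF USEFUL EXISTING RESULTS

### A.1 Strong convexity and cocoercivity

If $G$ is $\sigma$-strongly convex with minimizer $x^*$, then [16, Section 2.1]

$$\sigma\|x-x^*\|\le\|\nabla G(x)\|,\qquad\tfrac\sigma2\|x-x^*\|^2\le G(x)-G^*\le\tfrac1{2\sigma}\|\nabla G(x)\|^2.$$

An $\ell$-smooth function $f$ satisfies $\|\nabla f\|^2\le2\ell(f-\inf f)$. If $f$ is also convex, then

$$\|\nabla f(x)-\nabla f(y)\|^2\le\ell\langle\nabla f(x)-\nabla f(y),x-y\rangle.$$

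Now let $f$ be $2\ell$-smooth and $\kappa$-weakly convex, with $\kappa\le\ell$. Applying the last inequality to $f+\frac\kappa2\|\cdot\|^2$ with constant $2\ell+2\kappa$ gives (compare [6, Lemma 2.1])

$$\|\nabla f(x)-\nabla f(y)\|^2\le2\ell\langle\nabla f(x)-\nabla f(y),x-y\rangle+3\ell\kappa\|x-y\|^2.\tag{7}$$

### A.2 Moreau envelopes

For $\rho\ge2\lambda$, the minimizer $w_n$ in the definition of $M_n(x)$ is unique, and

$$\nabla M_n(x)=\rho(x-w_n)=\nabla F_n(w_n).$$

The function $M_n-\frac\rho2\|\cdot\|^2$ is an infimum of affine functions, so it is concave. The function $M_n+\lambda\|\cdot\|^2$ is a partial minimum of a jointly convex function, so it is convex. Hence $M_n$ is $\rho$-smooth and $2\lambda$-weakly convex.

## B PROOF OF LEMMA 1

If $\nu\ge4\lambda$, then $G$ is $\nu/2$-strongly convex, and $s=\nu\|x^*-c\|$ for its minimizer $x^*$. Thus

$$\|\nabla H(x)\|\le\|\nabla G(x)\|+\nu\|x-x^*\|+s\le3\|\nabla G(x)\|+s.$$

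In both cases of the lemma, it follows that

$$\|\nabla H(x)\|^2\le18\|\nabla G(x)\|^2+2s^2.\tag{8}$$

**Part a).** Consider the recursion without stopping, and define

$$e_t=v_t-\nabla G(x_t),\qquad Z_t=\|e_t\|^2+\|v_t\|^2/b,\qquad\Gamma_t=8\ell(G(x_t)-G^*).$$

Since $G$ is $2\ell$-smooth,

$$\Gamma_{t+1}\le\Gamma_t-\|\nabla G(x_t)\|^2-\tfrac12\|v_t\|^2+\|e_t\|^2.\tag{9}$$

Condition on $(x_t,v_t)$. Let $d_j$ be the change in the gradient of $H_j+\frac\nu2\|\cdot-c\|^2$ from $x_t$ to $x_{t+1}$, and let $W=\mathbb E_j\|d_j\|^2$. By (7),

$$2\langle v_t,\mathbb E_jd_j\rangle\le-4W+(\kappa/\ell)\|v_t\|^2.$$

The estimators add centered noise to $v_{t+1}$. We have $\|\nabla H(x_{t+1})\|\le\|\nabla H(x_t)\|+\|v_t\|/4$, so by (5) the variance of this noise is at most

$$\zeta=\tfrac\theta\tau\big(3\|\nabla H(x_t)\|^2+\|v_t\|^2/8\big).$$

Therefore

$$\mathbb E_t\|v_{t+1}\|^2\le(1+\kappa/\ell)\|v_t\|^2-3W+\zeta,\qquad\mathbb E_t\|e_{t+1}\|^2\le\|e_t\|^2+W/b+\zeta.$$

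Since $b\ge4\tau\kappa/\ell$, these give $\tau\mathbb E_tZ_{t+1}\le\tau Z_t+\frac14\|v_t\|^2+2\tau\zeta$. Put $\Psi_t=\Gamma_t+\tau Z_t$. Adding (9) and using (8),

$$\mathbb E_t\Psi_{t+1}\le\Gamma_t+(\tau+1)Z_t-\tfrac12\|\nabla G(x_t)\|^2+12\theta s^2.$$

With $q=\tau/(\tau+1)$, this can be written as

$$(1-q)\Big[\Gamma_t+\frac\tau2\|\nabla G(x_t)\|^2-12\theta\tau s^2\Big]\le\Psi_t-q\,\mathbb E_t\Psi_{t+1}.$$

The epoch returns $x_t$ with probability $(1-q)q^t$. Multiply by $q^t$, sum over $t$, and use $\Psi_t\ge0$:

$$\mathbb E\Big[8\ell(G(x^+)-G^*)+\frac\tau2\|\nabla G(x^+)\|^2\Big]\le\Gamma_0+\tau\mathbb EZ_0+12\theta\tau s^2.$$

By (5), (8) and $b\ge32$, we have $\mathbb EZ_0\le\frac1{16}\|\nabla G(x_0)\|^2+4\theta s^2$. Dividing by $\tau/2$ proves a).

**Part b).** Strong convexity and $\nu\ge128\mu$ give $16\mu(G-G^*)\le\|\nabla G\|^2/8$. So a) yields

$$\mathbb E\|\nabla G(x^+)\|^2\le\tfrac14\|\nabla G(x_0)\|^2+32\theta s^2.$$

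Iterating from $\|\nabla G(c)\|\le2\ell\|c-x^*\|=2\ell s/\nu$ gives the bound for $x^k$. Since $\ell/\nu\le\tau$, the bound $44\theta s^2$ follows.

For every $x$, we also have $s\le\nu\|x-c\|+2\|\nabla G(x)\|\le\|\nabla H(x)\|+3\|\nabla G(x)\|$. Hence

$$\mathbb E\|\nabla G(x)\|^2\le88\theta\,\mathbb E\|\nabla H(x)\|^2+792\theta\,\mathbb E\|\nabla G(x)\|^2.$$

Rearranging gives the last bound. ∎

## C PROOF OF LEMMA 2

Write $\mathbb E_n$ for the average with weights $p_n$, and put $\nu=\rho/B^2\ge8\lambda$. Define

$$g_n=\nabla M_n(x),\quad g=\mathbb E_ng_n,\quad V=\mathbb E_n\|g_n\|^2,\quad h_n=\nabla F_n(y),\quad h=\mathbb E_nh_n=\nu(x-y).$$

Then $w_n-y=h/\nu-g_n/\rho$, so

$$\lambda\,\mathbb E_n\|w_n-y\|^2\le\frac{\|h\|^2}{4\nu}+\frac V{4\rho}.\tag{10}$$

By (3), $\mathbb E_n\langle h_n,g_n\rangle\le\frac12B^2\|h\|^2+\frac12V$. Together with weak convexity, this gives

$$-\lambda\,\mathbb E_n\|w_n-y\|^2\le\mathbb E_n\langle g_n-h_n,w_n-y\rangle\le\frac{\langle g,h\rangle}\nu-\frac{\|h\|^2}{2\nu}-\frac V{2\rho}.$$

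With (10), we obtain $\langle g,h\rangle\ge\frac14\|h\|^2+V/(4B^2)$. Hence $\|h\|\le4\|g\|$, and

$$V\le4B^2\big(\|g\|\|h\|-\tfrac14\|h\|^2\big)\le4B^2\|g\|^2.$$

For the function values, use weak convexity at $y$, then (10) and $\mathbb E_n\langle h_n,g_n\rangle\le\frac34B^2\|h\|^2+\frac13V$:

$$M(x)\ge\bar F(y)+\mathbb E_n\Big[\langle h_n,w_n-y\rangle-\frac\lambda2\|w_n-y\|^2\Big]+\frac V{2\rho}\ge\bar F(y)+\frac{\|h\|^2}{8\nu}+\frac V{24\rho}.$$

Finally, taking $w=x$ in the definition of $M_n$ gives $M\le\bar F$. ∎

## D PROOF OF THEOREM 1

If $\rho>L$, then $L/K<8\mu_3$. Since $\lambda\le\mu_3$, this gives $\mu_2\le8\mu_3$. So the selected surrogate always has $\mu\le\mu_*$ and $\ell\le L$. It also has $256\le\tau=O(m+K)$. Moreover $H(w_0)-\inf H\le\Delta$, where Lemma 2 is used if $H=M$.

### D.1 Estimators and the cost of an epoch

**Components.** Surrogates 1 and 2 use exact component gradients.

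Surrogate 3 is used only when $8\max\{\lambda B^2,L/\sqrt m\}=\rho\le L$. To estimate $g=\nabla M_n(x)$, device $n$ runs Algorithm 1 locally on $F_n+\frac\rho2\|\cdot-x\|^2$, starting at $x$. It uses its samples as components, exact anchors, $\ell=\kappa=L$, and epoch length $128L/\rho\le16\sqrt m$. One such epoch costs $O(m)$ queries in expectation.

Let $w^k$ be the result of $k$ local epochs, and put $g^k=\rho(x-w^k)$. Lemma 1b) with $\theta=0$ and $s=\|g\|$, together with strong convexity, gives

$$\mathbb E\|g^k-g\|^2\le4^{-k}m\|g\|^2.$$

Following [3], draw an independent $I\ge1$ with $\Pr(I=i)=2^{-i}$ and return

$$\hat g=g^k+2^I\big(g^{k+I}-g^{k+I-1}\big).$$

The expectation telescopes to $g$, and

$$\mathbb E\|\hat g-g\|^2\le2\,\mathbb E\|g^k-g\|^2+2\sum_{i\ge1}2^i\,\mathbb E\|g^{k+i}-g^{k+i-1}\|^2=O(4^{-k}m)\|g\|^2.$$

Since $B^2\le L/\lambda$, some $k=O(\Lambda)$ makes this at most $\theta\|g\|^2/(4B^2\tau)$. Lemma 2 then gives the second condition in (5). The expected cost is $O(m\Lambda)$.

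**Anchors.** If $N\le8B^2/\theta$, take the $p_n$-weighted sum over all devices of $\nabla F_n(x)$, or of the estimates $\hat g$ for surrogate 3. Otherwise, average these vectors over $\lceil8B^2/\theta\rceil$ devices drawn independently from $(p_n)$. By (3) or Lemma 2, one draw has second moment at most $8B^2\|\nabla H(x)\|^2$. In both cases the first condition in (5) holds, and $O(K)$ devices are used.

**Cost.** We have $\tau b=O(mK)$ for surrogate 1, and $\tau b=O(K)$ for surrogates 2 and 3. So an epoch costs $O(mK\Lambda)$ queries and $O(\tau)$ rounds in expectation.

### D.2 The case $\mu\le\Lambda^4\lambda$

Let $x^k$ be the input of epoch $k$, put $\tau_{-1}=1/2$, and define

$$A_k=\frac{\tau_{k-1}}\ell\,\mathbb E\|\nabla H(x^k)\|^2,\qquad U_k=16\,\mathbb E[H(x^k)-\inf H]+A_k.$$

Since $\tau_k\le2\tau_{k-1}$, Lemma 1a) gives $U_{k+1}\le U_k-\frac34A_k$. Also $U_0\le17\Delta$. Hence $\sum_kA_k\le23\Delta$, and

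$$\mathbb E\|\nabla H(\hat x)\|^2\le23\mu\Delta/S\le\epsilon'.$$

There are $O(\Lambda+\mu\Delta/\epsilon)$ epochs, and $\mu\le\Lambda^2\min\{\mu,\sqrt{\lambda\mu}\}$. With (4), this gives the query bound. The expected number of rounds is $O(\tau+\ell\Delta/\epsilon)$.

### D.3 The case $\mu>\Lambda^4\lambda$

Fix a stage and condition on its starting point $\bar x$. The function $P$ is $2\lambda$-strongly convex. Let $x^*$ be its minimizer, and put

$$\delta=P(\bar x)-P(x^*),\qquad V_j=P(x_j)-P(x^*)+\lambda\|z_j-x^*\|^2,\qquad g_j=\nabla P(x_j).$$

Then $V_0\le2\delta$ and $\|\nabla H(x^*)\|^2=16\lambda^2\|x^*-\bar x\|^2\le16\lambda\delta$. So (8), applied to $P$, gives

$$\|\nabla H(x_j)\|^2\le18\|g_j\|^2+32\lambda\delta.\tag{11}$$

Convexity and strong convexity of $P$ give

$$P(x_j)-P(x^*)\le(1-a)\big[P(x_{j-1})-P(x^*)+\langle g_j,x_j-x_{j-1}\rangle\big]+a\big[\langle g_j,x_j-x^*\rangle-\lambda\|x_j-x^*\|^2\big].$$

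Next expand $z_j$, take the expectation over its anchor, and use $a^2/(4\lambda)=1/(8\gamma)$:

$$\begin{aligned}\lambda\mathbb E\|z_j-x^*\|^2\le{}&(1-a)\lambda\|z_{j-1}-x^*\|^2+a\lambda\|x_j-x^*\|^2\\&-a\langle g_j,(1-a)z_{j-1}+ax_j-x^*\rangle+\frac{\|g_j\|^2+\theta\|\nabla H(x_j)\|^2}{8\gamma}.\end{aligned}$$

When the two inequalities are added, the inner products sum to $(1-a^2)\langle g_j,x_j-y_j\rangle$. Put $r_j=g_j+\gamma(x_j-y_j)$. Since $a\le1/2$, this sum is at most $(\|r_j\|^2-\frac34\|g_j\|^2)/(2\gamma)$.

Lemma 1b) applies with $\nu=\gamma+4\lambda\le132\mu\le\ell$. It gives $\mathbb E\|r_j\|^2\le176\theta\,\mathbb E\|\nabla H(x_j)\|^2$. Using (11), we obtain

$$\mathbb EV_j\le(1-a)\mathbb EV_{j-1}-\frac{\mathbb E\|g_j\|^2}{8\gamma}+5664\,\theta a^2\delta.$$

Unrolling, and using $(1-a)^J\le a/4$,

$$\mathbb EV_J+\frac1{8\gamma}\sum_{j=1}^J(1-a)^{J-j}\,\mathbb E\|g_j\|^2\le a\delta.\tag{12}$$

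The weights in (12) sum to at least $1/(2a)$. So the random index $j$ has $\mathbb E\|g_j\|^2\le8\lambda\delta$, and (11) gives $\mathbb E\|\nabla H(x_j)\|^2\le176\lambda\delta$.

Inequality (12) also gives $\mathbb EH(x_J)\le\mathbb EP(x_J)\le H(\bar x)-\delta/2$. Thus the expected values of $\delta$ sum to at most $2\Delta$ over all stages, and

$$\mathbb E\|\nabla H(\hat x)\|^2\le352\lambda\Delta/S\le\epsilon'.$$

The number of epochs is $O\big(\Lambda^2\sqrt{\mu/\lambda}\,(1+\lambda\Delta/\epsilon)\big)$. Since $\mu\le\mu_2\le L/K+\lambda$, we have $K\sqrt{\mu/\lambda}=O(K+L/\lambda)$. With (4), this gives the query bound. Since $\tau\Lambda^2\sqrt{\mu/\lambda}\le\ell/\lambda$, the expected number of rounds is $O(L/\lambda+L\Delta/\epsilon)$.

### D.4 The final step

For surrogate 3, step 4 has $\nu=\rho/B^2\in[8\lambda,L]$. By Lemma 2, its value of $s$ is at most $4\|\nabla M(\hat x)\|$. Lemma 1b) and (8) give

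$$\mathbb E\|\nabla\bar F(\hat w)\|^2\le3\,\mathbb Es^2\le48\epsilon'=\epsilon.$$

This step runs $O(\Lambda)$ epochs of length at most $16L/\lambda$, with $b=O(1)$. It costs $O(\Lambda m(K+L/\lambda))$ queries and $O(\Lambda L/\lambda)$ rounds. ∎

## E PROOF OF THEOREM 2

Notation in this appendix is local, and $c,C$ denote positive absolute constants. We first build instances with $k$ devices and samples $f_{n,i}$, for $n\in[k]$ and $i\in[m]$. Their means are $F_n$ and $F$, and the initial point is $0$. Define

$$\varphi(u)=\min\{1,\max\{0,6u\}\},\quad\psi(u)=\varphi(u)-u,\quad\Omega(u)=\int_0^u\varphi,\quad\Upsilon(u)=\tfrac12u^2-\Omega(u).$$

Then $\Upsilon'=-\psi$ is 5-Lipschitz and $\Upsilon\ge-\frac12$. Also $\psi\ge0$ on $(-\infty,1]$, and $|\psi(u)|\ge\operatorname{dist}(u,\{0,1\})$.

Each instance comes with sets of *revealed* coordinates $\emptyset=\mathcal S_0\subseteq\mathcal S_1\subseteq\cdots$. The set $\mathcal S_j$ is determined by the first $j$ queried pairs $(n,i)$, according to a rule given below.

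**Lemma 3.** *There are three instances with the following constants, up to absolute factors.*

| Instance | Parameters | Smoothness of $f_{n,i}$ | Weak convexity of $F_n$ | Dissimilarity $B_0^2$ |
|---|---|---|---|---|
| fresh tree | $0<\beta\le1/24$ | $k+\sqrt{km}$ | $\beta^2$ | $k/\beta^2$ |
| frozen tree | $0<\beta\le1/24$ | $k\sqrt m$ | $\beta^2$ | $k$ |
| relay | $0<a\le1$, $\beta=1$ | $ak+\sqrt{km}$ | $1/a$ | $k$ |

*Each is defined for every integer $T\ge\beta^{-2}$. It satisfies $F(0)-\inf F\le C\beta^2T$, and $F$ has exactly one stationary point. For $j\le kmT/50$, every point supported on $\mathcal S_j$ has $\|\nabla F\|^2\ge c\beta^3$.*

We prove Lemma 3 in E.1 and E.2. In E.3 we hide the unrevealed coordinates from arbitrary algorithms, and in E.4 we rescale.

### E.1 The tree instances

Draw a random word $\omega_1\cdots\omega_T$ with letters $\omega_t=(n_t,i_t)$. The $i_t$ are independent and uniform on $[m]$, and independent of the $n_t$. In the *fresh* tree the $n_t$ are independent and uniform on $[k]$. In the *frozen* tree they all equal one uniform draw.

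There is one coordinate for each possible nonempty prefix. A point is thus a process $u=(u_1,\dots,u_T)$, where $u_t$ is a function of $\omega_1\cdots\omega_t$. Set $u_0=1$ and $\partial u_t=u_t-u_{t-1}$, and let $\mathbb E_t$ condition on the first $t$ letters. We use the Euclidean norm

$$\|u\|^2=\mathbb E\sum_{t=1}^Tb_tu_t^2,\qquad b_t=1\ \ (t<T),\qquad b_T=1/\beta.$$

With $q=1-\beta$ and $\alpha=\beta^2/q$, define

$$f_{n,i}(u)=\mathbb E\sum_{t=1}^T\Big[\frac k2\mathbf 1_{\{n_t=n\}}(u_{t-1}^2+u_t^2)-km\,\mathbf 1_{\{\omega_t=(n,i)\}}u_{t-1}u_t+\alpha b_t\Upsilon(u_t)\Big].$$

Then $F_n=Q_n+\alpha\mathbb E\sum_tb_t\Upsilon(u_t)$, where $Q_n=\frac k2\mathbb E\sum_t\mathbf 1_{\{n_t=n\}}(\partial u_t)^2$. Each $Q_n$ is nonnegative, convex and $4k$-smooth, and their mean is $Q=\frac12\mathbb E\sum_t(\partial u_t)^2$. So $F_n$ is $5\alpha$-weakly convex, and

$$F(0)-\inf F\le\tfrac12+\alpha(T+1/\beta)\le C\beta^2T.$$

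For $t\ge2$, the second moment of $km\,\mathbf 1_{\{\omega_t=(n,i)\}}u_{t-1}$ is at most $km\,\mathbb Eu_{t-1}^2$ in the fresh tree, and at most $k^2m\,\mathbb Eu_{t-1}^2$ in the frozen tree. Cauchy–Schwarz then gives the smoothness constants.

The remaining properties rest on the following estimate.

**Lemma 4.** *For any $u$, let $e=\nabla F(u)/\alpha$. Then $Q(u)\le C\alpha\|e\|^2$ and $\|\psi(u)\|\le C\|e\|$. If $\Pr(u_T=0)\ge\frac12$, then $\|e\|^2\ge c/\beta$.*

*Proof.* **Step 1: a regular comparison point.** We have

$$\nabla Q(u)_t=\partial u_t-\mathbb E_t\partial u_{t+1}\ \ (t<T),\qquad\nabla Q(u)_T=\beta\,\partial u_T.$$

Let $z$, with $z_0=1$, be the unique solution of $\nabla Q(z)+\alpha z=\alpha\varphi(u)$. Then $\alpha e=\nabla Q(u)-\nabla Q(z)+\alpha(u-z)$. Pairing with $u-z$ gives

$$\|u-z\|\le\|e\|,\qquad\mathbb E\sum_t(\partial u_t-\partial z_t)^2\le\alpha\|e\|^2.\tag{13}$$

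So $\bar e=\varphi(u)-\varphi(z)$ has norm at most $6\|e\|$.

Define $y_t$ by $z_t=qz_{t-1}+\beta y_t$. The equation for $z$ becomes $y_t=\beta\varphi(u_t)+q\mathbb E_ty_{t+1}$ for $t<T$, and $y_T=\varphi(u_T)$. Thus $y=\mathcal A\varphi(u)$, where

$$(\mathcal Av)_t=\sum_{s=t}^T\beta b_sq^{s-t}\,\mathbb E_tv_s.$$

These weights sum to one. Hence $y_t,z_t\in[0,1]$ and $|\partial z_t|\le\beta$, and $z_s\ge q^{s-t+1}z_{t-1}$ for $s\ge t$. Jensen's inequality and $\sum_{t\le s}\beta b_tq^{s-t}\le2$ give $\|\mathcal Av\|^2\le2\|v\|^2$.

The function $\varphi$ is nondecreasing and concave on $[0,\infty)$, so $\varphi(z_s)\ge q^{s-t+1}\varphi(z_{t-1})$. Also $\sum_{s\ge t}\beta b_sq^{2(s-t)+1}\ge q/(1+q)\ge\frac13$. With $d_t=|(\mathcal A\bar e)_t|$, we obtain

$$y_t\ge\tfrac13\varphi(z_{t-1})-d_t,\qquad\|d\|^2\le72\|e\|^2.\tag{14}$$

**Step 2: small positive values are costly.** Let $\zeta(x)=\max\{0,\min\{x,\frac13-x\}\}$ and $P(x)=\int_x^\infty\zeta$. The function $P$ is nonincreasing and 1-smooth, with $P(1)=0$ and $2P\ge\zeta^2$.

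Put $x=\min\{z_{t-1},\frac13\}$. Then $\frac13\varphi(z_{t-1})=x+\zeta(x)$, so (14) gives $z_t\ge x+\beta(\zeta(x)-d_t)$. Therefore

$$P(z_t)\le P(x)-\beta\zeta(x)(\zeta(x)-d_t)+\tfrac\beta2(\zeta(x)-d_t)^2=P(z_{t-1})-\tfrac\beta2\big(\zeta(z_{t-1})^2-d_t^2\big).$$

Summing over $t$,

$$\|\zeta(z)\|^2\le\mathbb E\sum_{t<T}\zeta(z_t)^2+\frac2\beta\mathbb EP(z_T)\le72\|e\|^2.\tag{15}$$

If $u_T=0$, then either $z_T\le\frac16$ and $2P(z_T)\ge\frac1{36}$, or $(u_T-z_T)^2\ge\frac1{36}$. So if $\Pr(u_T=0)\ge\frac12$, then (13) and (15) give $73\|e\|^2\ge1/(72\beta)$.

**Step 3: the energy bound.** Let $\chi(x)$ equal $x$ on $[0,\frac1{12}]$, $1-11x$ on $[\frac1{12},\frac16]$, and $x-1$ on $[\frac16,1]$. Pair the identity $\nabla Q(z)=\alpha(\psi(z)+\bar e)$ with $\chi(z)$. Since $\chi(z_0)=0$,

$$\mathbb E\sum_t\partial z_t\big(\chi(z_t)-\chi(z_{t-1})\big)=\alpha\langle\psi(z)+\bar e,\chi(z)\rangle.$$

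A summand on the left equals $(\partial z_t)^2$ unless the step from $z_{t-1}$ to $z_t$ meets $(\frac1{12},\frac16)$. In that case the summand is at least $(\partial z_t)^2-12\beta^2$, and $\zeta(z_t)\ge\frac1{24}$.

On the right, $\psi=-\chi$ on $[\frac16,1]$, and $|\psi|,|\chi|\le5\zeta$ on $[0,\frac16]$. So $\psi\chi\le-\chi^2+50\zeta^2$ on $[0,1]$. It follows that

$$2Q(z)+\tfrac\alpha2\|\chi(z)\|^2\le\tfrac\alpha2\|\bar e\|^2+C\alpha\|\zeta(z)\|^2\le C\alpha\|e\|^2.$$

Since $|\psi|\le|\chi|+5\zeta$, both upper bounds of the lemma hold with $z$ in place of $u$. By (13), they hold for $u$. ∎

**Dissimilarity.** We have $\nabla F_n=\nabla Q_n-\alpha\psi(u)$, and $\alpha\|\psi(u)\|\le C\|\nabla F\|$ by Lemma 4. In the fresh tree,

$$\tfrac1k\sum_n\|\nabla Q_n\|^2\le8kQ\le(Ck/\alpha)\|\nabla F\|^2.$$

In the frozen tree the $Q_n$ depend on disjoint sets of coordinates, so

$$\tfrac1k\sum_n\|\nabla Q_n\|^2=k\|\nabla Q\|^2=k\|\nabla F+\alpha\psi(u)\|^2\le Ck\|\nabla F\|^2.$$

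Lemma 4 also shows that $u\equiv1$ is the only stationary point.

**Revealed coordinates.** A query $(n,i)$ reveals every word that ends in $(n,i)$ and whose parent is empty or already revealed. A revealed word is therefore a subsequence of the query sequence.

Let $j\le kmT/50$. In the fresh tree, the full random word lies in $\mathcal S_j$ with probability at most $\binom jT(km)^{-T}\le(3/50)^T$. In the frozen tree, at least three quarters of the devices receive at most $4j/k$ queries. Given that $n_1$ is such a device, the probability is at most $(12/50)^T\le\frac14$.

In both trees, a point supported on $\mathcal S_j$ thus has $\Pr(u_T=0)\ge\frac12$. Lemma 4 gives $\|\nabla F\|^2\ge c\beta^3$.

### E.2 The relay instance

For $t\in[T]$, the variables are $x_t,h_t\in\mathbb R$ and $z_t\in\mathbb R^{[k]\times[m]}$, with $x_0=1$. The vector $z_t$ carries the root-mean-square norm $|\cdot|$. Let $\bar z$ be the mean of $z$. Let $\bar z_n$ be its mean over the coordinates of device $n$, and $\Pi_n$ the projection onto those coordinates.

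Fix two smooth nondecreasing functions:

- $\sigma$, which is $0$ on $(-\infty,\frac12]$, positive elsewhere, and $1$ on $[\frac34,\infty)$;
- $s$, with $s(h)=h$ on $[-2,2]$, $s'\le1$, and $s'=0$ outside $[-3,3]$.

Let $\Gamma(z)=\sigma\big(\frac1{km}\sum_{n,i}\sigma(z_{n,i})\big)$. It is $C$-Lipschitz and $C$-smooth, with $\nabla\Gamma(0)=0$. By Chebyshev's inequality, $\Gamma(z)=1$ when $|z-\mathbf 1|\le\frac18$. Choose an absolute $\eta\in(0,\frac1{100}]$ with $3\eta|\nabla\Gamma(z)|\le\min\{1,|z|\}/100$.

Put $W=48\max\sigma'$ and $I_t=\sigma(x_{t-1})(1-\sigma(x_t))$. Define

$$F=\sum_t\Big[W\Upsilon(x_t)+\tfrac12h_t^2-I_ts(h_t)+\tfrac12|z_t-h_t\mathbf 1|^2-\eta\Gamma(z_t)s(4x_t)\Big],$$

$$f_{n,i}=F+\sum_t\Big[\tfrac a2\big(k|\Pi_nz_t|^2-|z_t|^2\big)-h_t(z_{t,n,i}-\bar z_t)\Big].$$

The function $F_n$ has the same form as $f_{n,i}$, with $\bar z_{t,n}$ in place of $z_{t,n,i}$. The mean $F$ is $C$-smooth, and $F(0)-\inf F\le CT$. The smoothness constant of $f_{n,i}$ follows from $|z_{n,i}|\le\sqrt{km}\,|z|$. The weak convexity constant of $F_n$ follows from

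$$ak|\Pi_nz|^2-2h\bar z_n\ge a\bar z_n^2-2h\bar z_n\ge-h^2/a.$$

**Gradient estimates.** Let $\gamma_t$ be the norm of the part of $\nabla F$ in the variables $(x_{t-1},x_t,h_t,z_t)$, omitting the constant $x_0$.

The terms containing $I_t$ and $I_{t+1}$ contribute at most $6\sigma'(x_t)\le\frac W2|\psi(x_t)|$ in absolute value to $\partial F/\partial x_t$. Also, $\psi(x_t)\ge0$ wherever $s'(4x_t)\ne0$. Hence

$$|\partial F/\partial x_t|\ge\tfrac W2|\psi(x_t)|+4\eta\Gamma(z_t)s'(4x_t).\tag{16}$$

Let $\varepsilon_t=\min\{1,|z_t|\}/100$. The derivatives in $z_t$ and $h_t$ give

$$|z_t-h_t\mathbf 1|\le\gamma_t+\varepsilon_t,\qquad|h_t-I_ts'(h_t)|\le2\gamma_t+\varepsilon_t.\tag{17}$$

We claim that $I_t\ne0$ implies $\gamma_t\ge\eta$. Suppose instead that $I_t\ne0$ and $\gamma_t<\eta$. By (16), both $x_{t-1}$ and $x_t$ are at distance less than $\frac14$ from $\{0,1\}$. This forces $x_{t-1}>\frac34$, $|x_t|<\frac14$ and $I_t=1$. By (17), $|h_t|<2$, so $s'(h_t)=1$ and $|z_t-\mathbf 1|\le0.05$. Then $\Gamma(z_t)=1$, and (16) gives $\gamma_t\ge4\eta$, a contradiction.

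The claim gives $I_t\le\gamma_t/\eta$. With (17), this yields $|h_t|+|z_t|\le C\gamma_t$. Therefore

$$\tfrac1k\sum_n\|\nabla F_n-\nabla F\|^2\le Ck\sum_t\big(h_t^2+|z_t|^2\big)\le Ck\|\nabla F\|^2.$$

The same estimates show that the only stationary point has $x_t=1$, $h_t=0$ and $z_t=0$ for all $t$.

**Revealed coordinates.** For each $t$, a query $(n,i)$ reveals:

- $h_t$, if $t=1$ or $x_{t-1}$ was already revealed;
- $z_{t,n,i}$, if $h_t$ was already revealed;
- $x_t$, if more than half of the coordinates of $z_t$ were already revealed.

So $x_T$ is unrevealed after $kmT/2$ queries. If $x_T=0$, the first $t$ with $x_t\le\frac12$ has $I_t\ne0$, and hence $\|\nabla F\|\ge\eta$. This completes the proof of Lemma 3. ∎

### E.3 Arbitrary randomized algorithms

**Lemma 5.** *Each instance of Lemma 3 has a random modification $\tilde f_{n,i}$, in a higher dimension, with the same constants and gap bound up to absolute factors. Any algorithm making at most $kmT/50$ queries outputs, with probability at least $\frac12$, a point with $\|\nabla\tilde F\|^2\ge c\beta^3$.*

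*Proof.* **Step 1: a common form.** Write $x$ for the whole variable in orthonormal coordinates, and $x^*$ for the stationary point. All three instances have the form

$$f_{n,i}(x)=\tfrac12\langle x,A_nx\rangle-\sum_{(v,w)\in E_{n,i}}\kappa_{vw}x_vx_w-R_{n,i}(x),\qquad\kappa_{vw}\ge0.$$

The three parts are as follows.

- The matrix $A_n\succeq0$ is diagonal and is a scalar on each *block*. In the trees, a block consists of the words with given $(t,n_t)$. In the relay, the blocks are $\{x_t\}$, $\{h_t\}$ and $\{z_{t,n,i}:i\in[m]\}$.
- The edges in $E_{n,i}$ join a nonempty word to its child with last letter $(n,i)$, or join $h_t$ to $z_{t,n,i}$.
- The remainder $R_{n,i}$ has bounded gradient, is $C\beta^2$-smooth, and is affine near $x^*$.

Suppose each $\kappa_{vw}$ is multiplied by a factor $\vartheta_{vw}\in[0,1]$. Let $H_n^\vartheta$ be the Hessian of the resulting quadratic part of $F_n$, and let $H^\vartheta$ be its mean over $n$. Passing to coordinatewise absolute values shows that this damping cannot lower the smallest eigenvalue or raise the norm of the off-diagonal part. In particular $H^\vartheta\succeq c\beta^2I$. Moreover,

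$$\tfrac1k\sum_n\|H_n^\vartheta x\|^2\le CB_0^2\|H^\vartheta x\|^2.\tag{18}$$

For the fresh tree, (18) follows from $0\preceq H_n^\vartheta\preceq CkI$. For the frozen tree, it holds because the matrices $H_n^\vartheta-\alpha I$ are positive semidefinite and act on disjoint coordinates. For the relay, the left side is at most $Ck\|x\|^2$.

**Step 2: the modification.** Embed each block in its own copy of $\mathbb R^{d'}$ by an independent, uniformly random linear isometry. Let $U$ be the direct sum of these isometries. For a point $y$ of the large space, put $x=U^\top y$ and $y_\perp=y-Ux$, and let $y^*=Ux^*$.

Extend $A_n$ by the same scalar on each enlarged block, and let $H_n^\vartheta$ act as $A_n$ on $y_\perp$. The bounds of Step 1 persist, because this action corresponds to $\vartheta=0$.

Fix a smooth $\xi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For small $\delta>0$, let $R^\delta_{n,i}$ be $R_{n,i}$ with $\Omega(\cdot)$ replaced by $\Omega(\cdot-\delta)$. Define

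$$\tilde f_{n,i}(y)=\tfrac12\langle y,A_ny\rangle-\xi(\delta\ln\|y\|)\Big[\sum_{(v,w)\in E_{n,i}}\kappa_{vw}\,\xi\Big(-\delta\ln\sqrt{x_v^2+x_w^2}\Big)x_vx_w+R^\delta_{n,i}(x)\Big].$$

The cutoffs are extended by continuity where the argument of a logarithm vanishes.

**Step 3: the assumptions persist.** In this step and the next, $O(\cdot)$ may depend on the original instance, but not on $\delta$, $d'$ or $U$.

The first two derivatives of $r\mapsto\xi(\pm\delta\ln r)$ are $O(\delta/r)$ and $O(\delta/r^2)$. Where they are nonzero, the cutoff multiplies a function with value $O(r^2)$ and gradient $O(r)$. So almost everywhere, the Hessian of $\tilde f_{n,i}$ is a damped quadratic part plus a matrix of norm at most $C\beta^2+O(\delta)$. This gives the smoothness and weak convexity constants for small $\delta$.

For dissimilarity, let $\vartheta_{vw}$ be the product of the two cutoffs at $y$. Put $r=\|y-y^*\|$ and consider three regions.

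- *Near region, $r\le r_0$.* For small $r_0$ and $\delta$, we have $\nabla\tilde F_n(y)=H_n^\vartheta(y-y^*)+O(\delta r)$. Indeed, $\nabla F_n(x^*)=0$, and $\nabla R^\delta_{n,i}=\nabla R_{n,i}$ is constant here. The tree edges are undamped here, and both endpoints of each relay edge vanish at $x^*$.
- *Far region, $r\ge r_1$.* We have $\nabla\tilde F_n(y)=H_n^\vartheta(y-y^*)+O(1+\delta r)$.
- *Bounded region, $r\le r_1$.* For $\delta$ small in terms of $r_1$,
$$\nabla\tilde F_n(y)=U\nabla F_n(x)+A_ny_\perp+O(\delta).\tag{19}$$

The two main terms in (19) are orthogonal. By compactness and the uniqueness of $x^*$, the mean of their sum is bounded away from zero on $r_0\le r\le r_1$, uniformly in $d'$ and $U$.

Choose $r_1$ large and then $\delta$ small, and use (19) for $r_0\le r\le r_1$. Every error term is then at most half the norm of the mean main term, and $\|\nabla\tilde F\|\ge1$ in the far region. By (18) and Lemma 3, condition (3) holds with $B^2=CB_0^2$.

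The coercive function $\tilde F$ has $y^*$ as its only stationary point. Its initial gap is therefore $F(0)-F(x^*)+O(\delta)$.

**Step 4: hiding.** Let $U_v$ denote a column of $U$, and take $\delta'>0$ sufficiently small in terms of the instance and $\delta$. Call the $j$-th query point $y$ *good* if $\|y\|>e^{2/\delta}$, or if $|\langle U_v,y\rangle|<\delta'$ for all $v\notin\mathcal S_{j-1}$.

The answer to a good query is unchanged when the columns outside $\mathcal S_j$ are replaced by zero. In the first case, the answer does not involve $U$ at all. In the second case:

- An edge with its first endpoint in $\mathcal S_{j-1}$ has its second endpoint in $\mathcal S_j$.
- Every other edge has both endpoints outside $\mathcal S_{j-1}$, so its term vanishes near $y$.
- Near $y$, the function $R^\delta_{n,i}$ involves only coordinates in $\mathcal S_j$. This follows from the revealing rules, since $\Omega(\cdot-\delta)$ vanishes on $(-\infty,\delta]$ and $\sigma$ vanishes on $(-\infty,\frac12]$.

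Run the algorithm against the oracle that always makes this replacement, and treat its output as one more query point. In this run, the history before query $j$ depends only on the algorithm's random seed and the columns in $\mathcal S_{j-1}$. Given these, each other column is uniform on the unit sphere of its block's space, orthogonal to the revealed columns. So for $\|y\|\le e^{2/\delta}$,

$$\mathbb E\langle U_v,y\rangle^2\le\frac{e^{4/\delta}}{d'-\dim x}.$$

For large $d'$, Markov's inequality and a union bound show that all query points are good with probability at least $\frac12$. On this event, the run coincides with the true run.

A good output either lies in the far region, or has $x$ within $O(\delta')$ of a point supported on the revealed set. In the first case $\|\nabla\tilde F\|\ge1$. In the second, Lemma 3 and (19) give $\|\nabla\tilde F\|^2\ge c\beta^3$. ∎

### E.4 Choice of parameters

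Let $k=\max\{1,\lfloor K/C_1\rfloor\}$ for a large absolute constant $C_1$. Split the $N$ devices into $k$ groups of nearly equal sizes $N_g$. Give every device of group $g$ the samples

$$\frac N{kN_g}\,c_1\mu_*r^2\,\tilde f_{g,i}(\cdot/r),\qquad i\in[m],$$

where $c_1$ is a small absolute constant and $r>0$ is chosen below. The factors $N/(kN_g)$ lie in $[\frac12,2]$. They leave the global mean unchanged and cost at most a factor 2 in each constant. If $k=1$, all devices are identical and (3) is automatic. Otherwise $k\le K/C_1$.

**Case $\mu_*\le\lambda$.** Use the relay with $a=\mu_*/\lambda$. From $\mu_*\le\mu_1$, we get $\mu_*\sqrt{km}\le L$. From $\mu_*\le\min\{\lambda,\mu_2\}$, we get $\mu_*^2\le L\lambda/K$, and so $\mu_*ak\le L$. Also $\mu_*/a=\lambda$, and $k\le B^2/C_1$ if $k>1$.

**Case $\mu_*>\lambda$.** Here $\mu_2>\lambda$, which forces $\mu_2=L/K$. Hence $\mu_*(k+\sqrt{km})\le2L$. Put $\beta=\frac1{24}\sqrt{\lambda/\mu_*}$, so that $\mu_*\beta^2\le\lambda$. Since $\mu_*\le\mu_3$, one of the following holds.

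- If $\mu_*\le\lambda B^2/K$, use the fresh tree. For $k>1$, we have $k/\beta^2\le576B^2/C_1$.
- If $\mu_*\le L/(K\sqrt m)$, use the frozen tree. We have $\mu_*k\sqrt m\le L$, and $k\le B^2/C_1$ if $k>1$.

In every case, suitable $c_1$ and $C_1$ give $L$-smoothness, $\lambda$-weak convexity and (3). By (4), $\mu_*\beta$ lies between $\Phi/(24mK)$ and $\Phi/(mK)$.

Choose $r$ so that the bound of Lemma 5 becomes $\|\nabla\bar F\|^2\ge4\epsilon$. Then $r^2$ is of order $\epsilon/(\mu_*^2\beta^3)$, and the initial gap is at most $C\epsilon T/(\mu_*\beta)$. This is at most $\Delta$ for

$$T=\Big\lfloor\frac{c\,\Phi\Delta}{mK\epsilon}\Big\rfloor.$$

By (6), $\Phi\Delta/(mK\epsilon)\ge C_0(1+L/(K\lambda))$. For the trees, $\beta^{-2}=576\mu_*/\lambda\le576L/(K\lambda)$. So $T\ge\beta^{-2}$ in every case, once $C_0$ is large.

Now run an $\epsilon$-accurate algorithm on this random instance. By Lemma 5, with probability at least $\frac12$ it either makes more than $kmT/50$ queries or outputs a point with $\|\nabla\bar F\|^2\ge4\epsilon$. By Markov's inequality, the second event has probability at most $\frac14$. The expected number of queries is therefore at least $kmT/200\ge c_0\Phi\Delta/\epsilon$. This is an average over $U$, so the same bound holds for some fixed $U$. ∎
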